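# No Schedule Fits All: Worst-Case Limits of Density Guidance with a Prescribed Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Density Guidance (Karczewski, Heinonen and Garg, 2025) steers a diffusion sampler so that its log-density changes at a chosen rate. Its explicit quantile matching prescribes one schedule for all samples, with the aim of reaching a target density while staying in the typical region. We determine how well any such schedule can do in the worst case, in dimension $D$ and on a fixed window of noise levels.

We construct finite datasets and typical regions in which the continuous paths following any one schedule reach at most $\exp(-\Omega(D^{1/4}))$ of the probability mass. If the schedule may be missed by $\delta$, between any fixed multiple of $\sqrt D$ and a small multiple of $D$, the best worst-case coverage is $\exp(-\Theta(\sqrt{D/\delta}))$. The matching bound comes from a pathwise form of Costa's entropy power inequality, valid for all data with finite second moment. We also give a mixture of two Gaussians on which quantile matching at any fixed quantile above the median has no continuous solution in high dimension.

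## 1 Introduction

The log-density that a diffusion model assigns to an image is closely tied to its level of detail (Karczewski et al., 2025a). Karczewski et al. (2025b) turned this into a control method. Wherever the score is nonzero, their modified ODE or SDE enforces

$$\frac{d}{dt}\log p_t(x_t)=b_t(x_t) \tag{1}$$

for a chosen rate $b$. Learned scores are reliable only on typical inputs, so they ask which rates are reasonable. Their method for hitting a given target, *explicit quantile matching*, holds the sample at one quantile of the log-density at every noise level. This rate does not depend on the state.

Could a better schedule keep samples both typical and diverse on every dataset? We show that it cannot. Parts of a dataset can end at nearly the same log-density while approaching it along different curves. A schedule then selects one part and excludes the others, whatever drift or noise is used to follow it.

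The size of the loss depends on how many curves are possible. Log-densities change by order $D$ and fluctuate by order $\sqrt D$. At that resolution there are $\exp(\Theta(\sqrt D))$ Lipschitz curves. We prove that individual diffusion trajectories obey a convexity constraint, which leaves $\exp(\Theta(D^{1/4}))$ curves, and that this many occur in a single dataset.

Working with exact densities on a fixed noise window, we

- identify the log-density curves of individual trajectories, up to order $\sqrt D$ (Section 3);
- bound the coverage of every prescribed schedule, and match the bound for tolerances of order $\sqrt D$ and above (Section 4);
- show that explicit quantile matching can have no solution (Section 5).

## 2 Background

### 2.1 Diffusion models

Let $X\sim\mu$ in $\mathbb R^D$. We always assume that $\mu$ has finite second moment. Let $Y_t=X+B_t$, where $B$ is an independent Brownian motion. The density of $Y_t$ is $p_t=\mu*\gamma_t$, where $\gamma_t$ is the density of $\mathcal N(0,tI)$. Write

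$$\ell_t=\log p_t,\qquad s_t=\nabla\ell_t,\qquad h_t=\Delta p_t/p_t=\Delta\ell_t+|s_t|^2 .$$

The exact reverse SDE has the path law of $Y$. The probability-flow ODE $\dot x_t=-\frac12s_t(x_t)$, started from $x_T\sim p_T$, has the same marginals (Song et al., 2021).

We fix a window $t\in[1,T]$ with $T>1$. A process $\alpha_tX+\sigma_t\varepsilon$ takes this form after dividing by $\alpha_t$, using $\sigma_t^2/\alpha_t^2$ as time, and rescaling. These changes add only a deterministic function of time to the log-density. Constants $C$ may change between lines and depend only on $T$ unless stated otherwise.

### 2.2 Schedules and quantile matching

For a function $f$ on an interval $I$, put

$$[f]_I=\inf_{z\in\mathbb R}\sup_{t\in I}|f(t)-z|.$$

This is half the oscillation of $f$. We omit $I$ when $I=[1,T]$.

A *schedule* is a function $c:[1,T]\to\mathbb R$. A path $x$ *follows $c$ with tolerance $\delta$* if $[\ell_t(x_t)-c(t)]\le\delta$. Constraint (1) with a state-independent rate is the case $c'=b$, $\delta=0$. Explicit quantile matching uses the schedule

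$$\phi_t(q)=\inf\{z:\Pr(\ell_t(Y_t)\le z)\ge q\}.$$

### 2.3 Typical regions and coverage

For $k\ge1$, a closed set $A\subset[1,T]\times\mathbb R^D$ is *$k$-typical* if

$$\Pr\big((t,Y_t)\in A\text{ for all }t\in[1,T]\big)\ge1-e^{-k}.$$

A sampler that leaves $A$ therefore enters a set that the training process visits with probability at most $e^{-k}$.

Let $R(A,c,\delta)$ be the set of endpoints $x_1$ of all continuous paths that stay in $A$ and follow $c$ with tolerance $\delta$. This set is analytic, hence measurable. The *coverage* of $c$ is $p_1(R(A,c,\delta))$.

The definition allows every continuous path. An upper bound on coverage thus applies to deterministic and stochastic Density Guidance, and to any other continuous sampler.

## 3 Log-density curves: which ones occur?

For data $\mathcal N(0,vI)$, the log-density along the ODE changes at rate $-D/(2(t+v))$. Call an absolutely continuous curve $c$ on $I\subset[1,T]$ *admissible* if, almost everywhere,

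$$c'(t)=-\frac{D}{2\,(t+v(t))}\qquad\text{for some nondecreasing }v:I\to[0,\infty]. \tag{2}$$

We think of $v(t)$ as the data variance still unresolved at noise level $t$. Admissible curves are convex and $D/2$-Lipschitz.

Costa's inequality implies that the *mean* curve $\mathbb E\,\ell_t(Y_t)$ is admissible. Individual curves can differ from the mean by order $D$, but they obey nearly the same constraint.

**Theorem 1 (Pathwise Costa inequality).** *Let $I\subset[1,T]$ be a closed interval of length $\tau$, and let $1\le k\le D\tau$. For every $\mu$, with probability at least $1-e^{-k}$ there is an admissible curve $c$, depending on the trajectory, such that*

$$[\ell_t(Y_t)-c(t)]_I\le C\sqrt{kD\tau}.$$

*For $I=[1,T]$, the same holds along the probability-flow ODE with error $C\sqrt{(k+\log D)D}$.*

The proof is in Appendix B. Conversely, every admissible curve with bounded $v$ occurs.

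**Theorem 2 (Realisation).** *Let $c$ satisfy (2) on $[1,T]$ with $V=v(T)<\infty$, and normalise it by $c(T)=-\frac D2\log(2\pi e(T+V))$. Let $1\le k\le D$. There is a uniform distribution on at most $(1+V)^{D/2}$ points of norm at most $C\sqrt D$ for which*

$$\Pr\Big(\sup_{t\in[1,T]}|\ell_t(Y_t)-c(t)|\le C\sqrt{kD}\Big)\ge1-e^{-k}.$$

*Here $C=C(T,V)$, and the number of points depends only on $D$ and $c(1)$.*

The dataset is a superposition code with $D$ layers (Appendix C).

> **Reasonable rates:** up to fluctuations of order $\sqrt D$ in the log-density, a reverse-SDE trajectory has rate $b_t=-D/(2(t+v(t)))$, where $v\ge0$ can only decrease as sampling proceeds.

## 4 Coverage of a prescribed schedule

### 4.1 A dataset that defeats every schedule

Our main example places many admissible curves in one dataset.

**Theorem 3.** *There are $\beta,\beta'>0$, depending only on $T$, with the following property. Let $k\ge1$ and $\delta\ge0$ satisfy $\delta+\sqrt{kD}\le\beta D$. Then there is a uniform distribution on at most $e^{CD}$ points of norm at most $C\sqrt D$, and a $k$-typical region $A$, such that:*

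1. *Every schedule $c$ satisfies*
$$p_1(R(A,c,\delta))\le\exp\left(-\beta'\sqrt{\frac{D}{\delta+\sqrt{kD}}}\right).$$
2. *The set $R(A,\phi_\cdot(q),\delta)$ is empty for every $q\in(0,1)$ at distance more than $e^{-k}$ from $\{0,\frac12,1\}$.*
3. *All points of $A$ at time $1$ have the same log-density, up to $C\sqrt{kD}$.*

For exact control and fixed $k$, the coverage is $\exp(-\Omega(D^{1/4}))$. Enlarging the region does not remove the effect. With $k=\sqrt D$, the coverage is still $\exp(-\Omega(D^{1/8}))$.

Part 3 locates the obstruction. At a tolerance of order $\sqrt{kD}$, almost all the mass already meets a common final target. The mass is lost by prescribing the route to that target.

### 4.2 The exponent is sharp

**Theorem 4.** *Fix $\varepsilon\in(0,\frac13]$. Let $D\ge D_0(T,\varepsilon)$ and $\varepsilon\sqrt D\le\delta\le D$. There is a list of at most $\exp(C\sqrt{D/\delta})$ smooth schedules such that, for every $\mu$, the path $Y$ follows one of them with tolerance $\delta$ with probability at least $1-\varepsilon$.*

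*Consequently, for every $\mu$ and every $k$-typical $A$, some schedule has coverage at least $\exp(-C\sqrt{D/\delta})$. In both bounds, $C=C(T,\varepsilon)$.*

Theorems 3 and 4 are proved in Appendix D. Together they give our main result.

> **Worst-case coverage:** fix $T$, $k$ and $\varepsilon$. For large $D$ and $\varepsilon\sqrt D\le\delta\le\beta D/2$,
> $$\inf_{\mu}\ \inf_{A\ k\text{-typical}}\ \sup_{c}\ p_1(R(A,c,\delta))=\exp\Big(-\Theta\big(\sqrt{D/\delta}\big)\Big).$$

One could instead choose the schedule from a list, for example according to a class label. At tolerance $\varepsilon\sqrt D$, covering half the mass requires a list of size $\exp(\Theta(D^{1/4}))$ in the worst case. Necessity follows from Theorem 3 and a union bound, and sufficiency from Theorem 4 with a small enough $\varepsilon$.

## 5 Quantile matching without a solution

So far we required paths to stay typical. For the quantile schedule, even dropping that requirement may not help.

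**Proposition 5.** *Let $T=400$ and let $D$ be even. Let $\Sigma$ have $D/2$ eigenvalues equal to $35T$ and the rest equal to zero. Put*

$$\mu=\tfrac12\mathcal N(0,TI)+\tfrac12\mathcal N(z,\Sigma),\qquad |z|\ge C\sqrt D,$$

*where $C$ is a sufficiently large absolute constant. For every $q\in(\frac12,1)$ and $D\ge D_0(q)$, every continuous path satisfies*

$$\sup_{t\in[1,T]}|\ell_t(x_t)-\phi_t(q)|>D/25 .$$

The denser component at time $T$ is the less dense one at time $1$. The quantile level set moves from one component to the other, and a continuous path cannot follow it across the gap (Appendix E). The local validity of (1) therefore does not guarantee a solution over the whole window.

## 6 Related Work

Karczewski et al. (2025b) derive the drifts that enforce (1) and test explicit quantile matching on CIFAR-10. They observe that log-densities differ across classes, which makes quantiles costly to estimate. Our obstruction persists when all quantiles are known exactly.

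They also propose an *implicit* rule, whose rate depends on the state and which does not prescribe the final log-density. Our impossibility results do not apply to it. Zilberstein et al. (2026) combine that rule with classifier-free guidance. They prove exact density guarantees for Gaussian data and identify a residual drift for general data. We know of no earlier coverage bound for prescribed schedules.

For mean curves, condition (2) comes from Costa (1985). It is closely related to the single-crossing property of the minimum mean-square error (Guo et al., 2011; Reeves and Pfister, 2019). Theorem 1 extends it to individual trajectories, uniformly in time. The proof uses the Maurey–Pisier rotation argument (Pisier, 1986) and a conditioning step akin to information-spectrum slicing (Han, 2003).

Superposition codes are due to Cover (1972). Merhav et al. (2010) and Bustin and Shamai (2013) computed their limiting mean curves for a fixed number of layers. Theorem 2 uses the same construction. It adds a pathwise error bound of order $\sqrt D$ with a growing number of layers, which the exponent $1/4$ requires. The covering and packing of convex curves follow Bronshtein (1976).

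## 7 Conclusion

On a fixed noise window, the best prescribed log-density schedule has worst-case typical coverage $\exp(-\Theta(D^{1/4}))$ at tolerance of order $\sqrt D$. Density control that keeps samples typical and diverse on all datasets must therefore adapt its rate to the sample.

Our hard datasets are exponentially large and need not resemble natural images. For tolerances $o(\sqrt D)$, including exact control, the impossibility bound holds, but we do not prove a matching guarantee.

## Impact Statement

This work is theoretical. It shows that a control intended to change only the level of detail can also exclude most of a data distribution, which is a reason to measure diversity when such controls are used.

## A Auxiliary results

We write $\|\cdot\|_r$ for the $L^r$ norm. We repeatedly use Markov's inequality in the form $\Pr(|Z|>e\|Z\|_r)\le e^{-r}$.

### A.1 Cited results

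**Entropy power** (Costa, 1985). Let $U$ have finite second moment and be independent of $B$, and let $\mathsf H$ denote differential entropy. Then $N(t)=\exp(2\mathsf H(U+B_t)/D)$ is concave on $t>0$. By de Bruijn's identity it is continuously differentiable there, with $N'>0$.

**Covering numbers.** Consider the $L$-Lipschitz functions on an interval of length $\tau$ that vanish at its left end. They have a sup-norm $\eta$-net of log-size at most $C(1+L\tau/\eta)$ (Kolmogorov and Tikhomirov, 1959). The convex ones have a net of log-size at most $C(1+\sqrt{L\tau/\eta})$ (Bronshtein, 1976). Both constants are absolute.

### A.2 Reverse martingales

The next two lemmas collect standard facts.

**Lemma A.1.** *Let $f_t=\nu*\gamma_t$ for a finite measure $\nu$, or let $f_t$ be a spatial derivative of this function. Then $f_t(Y_t)/p_t(Y_t)$ is a continuous martingale as $t$ decreases, for the filtration $\mathcal F_t=\sigma(Y_u:u\ge t)$. If $f_t\ge0$ has mass at most one, then*

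$$\Pr\Big(\sup_{t\in[1,T]}f_t(Y_t)/p_t(Y_t)>e^\rho\Big)\le e^{-\rho}.$$

*Proof.* For $u<t$, Bayes' rule gives

$$\mathbb E\Big[\frac{f_u(Y_u)}{p_u(Y_u)}\,\Big|\,Y_t=y\Big]=\frac{(f_u*\gamma_{t-u})(y)}{p_t(y)}=\frac{f_t(y)}{p_t(y)}.$$

Apply the Markov property and the maximal inequality for nonnegative martingales. ∎

### A.3 Moment bounds

**Lemma A.2.** *For $t\in[1,T]$ and $r\ge2$,*

$$|s_t|^2\le D/t+h_t,\qquad \|s_t(Y_t)\|_r\le C\sqrt{D+r},\qquad \Big\|\sup_{t\in[1,T]}|h_t(Y_t)|\Big\|_r\le C\sqrt{r(D+r)}.$$

*Moreover, $|\ell_t(y)|+|s_t(y)|^2+|h_t(y)|\le C_{\mu,D,T}(1+|y|^2)$.*

*Proof.* Differentiating the Gaussian kernel gives

$$s_t(Y_t)=-\mathbb E[B_t/t\mid Y_t],\qquad h_t(Y_t)=\mathbb E[(|B_t|^2-Dt)/t^2\mid Y_t].$$

Jensen's inequality and Gaussian moments give the first two bounds. The third follows from chi-square moments, Lemma A.1 and Doob's inequality. For the growth bound, apply Jensen's inequality under the posterior and then under $\mu$:

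$$\mathbb E\Big[\frac{|y-X|^2}{2t}\,\Big|\,Y_t=y\Big]\le-\log\big((2\pi t)^{D/2}p_t(y)\big)\le\frac{\mathbb E|y-X|^2}{2t}.\qquad∎$$

The growth bound justifies the differentiations under Gaussian expectations below. It also makes the ODE flow global on $[1,T]$.

## B Proof of the pathwise Costa inequality

Write $I=[a,a']$ and $r=k+2$, so that $r\le3D\tau\le CD$. Define

$$g_y(t)=\mathbb E\,\ell_t(y+B_{t-a})-\ell_a(y).$$

We show that the trajectory is close to $g_{Y_a}$, and then that $g_{Y_a}$ is close to an admissible curve.

**Step 1: Fluctuations around $g$.** Let $W_t=B_t-B_a$, and let $W'$ be a copy independent of everything else. Put $W^\theta=W\sin\theta+W'\cos\theta$. Then

$$\ell_t(Y_a+W_t)-\ell_t(Y_a+W'_t)=\int_0^{\pi/2}s_t(Y_a+W_t^\theta)\cdot\partial_\theta W_t^\theta\,d\theta .$$

For each $\theta$, the pair $(W^\theta,\partial_\theta W^\theta)$ has the law of $(W,W')$ and is independent of $Y_a$. Jensen's and Minkowski's inequalities give

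$$\Big\|\sup_I|\ell_t(Y_t)-\ell_a(Y_a)-g_{Y_a}(t)|\Big\|_r\le\frac\pi2\Big\|\sup_I|s_t(Y_t)\cdot W'_t|\Big\|_r .$$

Now split

$$s_t(Y_t)\cdot W'_t=s_t(Y_t)\cdot W'_{a'}-s_t(Y_t)\cdot(W'_{a'}-W'_t).$$

Given $W'_{a'}$, the first term is a reverse martingale by Lemma A.1. The second is an inner product of independent reverse martingales, so it is one too. At $t=a$ both equal $s_a(Y_a)\cdot W'_{a'}$, whose $L^r$ norm is at most $\sqrt{r\tau}\,\|s_a(Y_a)\|_r$. By Doob's inequality and Lemma A.2, outside an event of probability $e^{-r}$,

$$[\ell_t(Y_t)-g_{Y_a}(t)]_I\le C\sqrt{rD\tau}. \tag{3}$$

**Step 2: Grouping similar curves.** Since $\partial_t\ell_t=h_t/2$, we have

$$g_y'(t)=\mathbb E\big[h_t(Y_t)-\tfrac12|s_t(Y_t)|^2\mid Y_a=y\big].$$

Let $\zeta(y)=\mathbb E[\sup_I|h_t(Y_t)|\mid Y_a=y]$. By Lemma A.2, there is $\zeta_0=C\sqrt{rD}$ such that $\Omega=\{\zeta\le\zeta_0\}$ has $p_a$-mass at least $1-e^{-r}$. For $y\in\Omega$, the inequality $|s_t|^2\le D/t+h_t$ gives

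$$-\frac D{2t}-\zeta_0\le g_y'(t)\le\zeta_0. \tag{4}$$

These curves are $CD$-Lipschitz and vanish at $a$. By Appendix A.1, we can partition $\Omega$ into $M$ Borel cells, with $\log M\le C\sqrt{D\tau}$, so that curves in one cell differ by at most $\sqrt{D\tau}$ in sup norm. Discard the cells of mass below $e^{-r}/M$. This removes mass at most $e^{-r}$.

**Step 3: Costa's inequality in each cell.** Fix a remaining cell $E$. Let $p_t^E$ be the density of $Y_t$ given $Y_a\in E$, and put $f(t)=-\mathsf H(p_t^E)$ for $t>a$. Then

$$\mathbb E[\ell_t(Y_t)\mid Y_a\in E]=f(t)-\mathrm{KL}(p_t^E\,\|\,p_t).$$

Since $p_t^E\le p_t/p_a(E)$, the divergence lies in $[0,r+\log M]$. Up to a constant, the left side is the average of $g_y(t)$ over $E$. Hence every $y\in E$ satisfies

$$[g_y-f]_{(a,a']}\le\lambda:=r+\log M+\sqrt{D\tau}. \tag{5}$$

The Brownian increments after time $a$ are independent of the event $\{Y_a\in E\}$. Thus $N=e^{-2f/D}$ is concave with $N'>0$. For $u<t$,

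$$\frac{N(t)}{N'(t)}-\frac{N(u)}{N'(u)}\ge\frac{N(t)-N(u)}{N'(t)}\ge t-u .$$

So $v=N/N'-t$ is nondecreasing, and $f'=-D/(2(t+v))$.

The function $v$ may be negative on an initial interval $(a,t_*)$. Let $c$ be an admissible curve defined by $\max(v,0)$. Then $c-f$ increases on $(a,t_*)$ and is constant afterwards. By (4) and (5), its total increase is

$$f(a+)-f(t_*)-\frac D2\log\frac{t_*}{a}\le2\lambda+\zeta_0\tau .$$

Therefore $[g_y-c]_I\le2\lambda+\zeta_0\tau\le C\sqrt{kD\tau}$. Together with (3), this proves the first claim. The failure probability is at most $3e^{-r}\le e^{-k}$.

**Step 4: The ODE.** Take $I=[1,T]$. Steps 2 and 3 apply to $x_1\sim p_1$, so only (3) needs a replacement. Fix $t$, and let $F_u(y)=\mathbb E\,\ell_t(y+B_{t-u})$ for $1\le u\le t$. Then

$$\frac d{du}F_u(x_u)=-\tfrac12(\Delta F_u+s_u\cdot\nabla F_u)(x_u).$$

For $u<t$, Gaussian integration by parts and the formula for $s_u$ give

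$$(\Delta F_u+s_u\cdot\nabla F_u)(Y_u)=\mathbb E[\xi\cdot s_t(Y_t)\mid Y_u],\qquad \xi=\frac{B_t-B_u}{t-u}-\frac{B_u}{u}.$$

The Gaussian vector $\xi$ is uncorrelated with $B_t$, so it is independent of $Y_t$. Its covariance is $((t-u)^{-1}+u^{-1})I$. Put $r'=r+\log(D+1)$. Since $x_u$ has the law of $Y_u$, the error $\mathcal E(t)=\ell_t(x_t)-\ell_1(x_1)-g_{x_1}(t)$ satisfies

$$\|\mathcal E(t)\|_{r'}\le C\sqrt{r'D}\int_1^t\sqrt{\frac1{t-u}+\frac1u}\,du\le C\sqrt{r'D}.$$

With probability at least $1-e^{-r}$, we thus have $|\mathcal E|\le C\sqrt{r'D}$ at $D+1$ equally spaced times from $1$ to $T$.

It remains to interpolate. We have $\frac d{dt}\ell_t(x_t)=\frac12(h_t-|s_t|^2)\ge-D/2$. By (4), $\mathcal E'\ge-CD$ whenever $x_1\in\Omega$. Between adjacent grid times $t_i\le t\le t_{i+1}$, this gives

$$\mathcal E(t_i)-C\le\mathcal E(t)\le\mathcal E(t_{i+1})+C.$$

The bound therefore holds on the whole window, which completes the proof of Theorem 1. ∎

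## C Realising an admissible curve

**Step 1: An envelope of Gaussian curves.** For $P\in[0,V]$, put

$$G_P(t)=-\frac D2\log(2\pi e(t+P)),\qquad \kappa(P)=\max_{t\in[1,T]}\,(G_P(t)-c(t)).$$

The derivative of $G_P-c$ has the sign of $P-v(t)$. Thus $t$ is a maximiser when $P=v(t)$, and

$$c(t)=\max_{P\in[0,V]}(G_P(t)-\kappa(P)).$$

The function $\kappa$ is nonincreasing. It satisfies $\kappa(V)=0$ and $\kappa(0)=G_0(1)-c(1)\le\frac D2\log(1+V)$. Both $\kappa(P)$ and $G_P(t)$ are $D/2$-Lipschitz in $P$.

For $i=0,\dots,D$, let $P_i=V(1-i/D)$, and let $K_i$ be the largest power of two not exceeding $e^{\kappa(P_i)}$. Then $K_0=1$, each $K_i$ divides $K_{i+1}$, and

$$\Big|c(t)-\max_i(G_{P_i}(t)-\log K_i)\Big|\le V+1. \tag{6}$$

**Step 2: A random dataset.** Build a tree of depth $D$ in which each node at level $i$ has $K_{i+1}/K_i$ children. Place the root at $0$. Displace each child from its parent by an independent $\mathcal N(0,(V/D)I)$ vector. Let $\mu$ be uniform on the $K_D$ leaves.

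Choose a uniform leaf $X$, with ancestors $X_0,\dots,X_D=X$, and put

$$U_t^i=Y_t-X_i,\qquad m_i(t)=\gamma_{t+P_i}(U_t^i)/K_i .$$

Averaged over the tree, $U^i$ is the forward process for the data law $\mathcal N(0,P_iI)$. Set $r=k+2$ and $\rho=r+\log(2D+2)$.

**Step 3: The density is close to $\max_i m_i$.** For a lower bound, condition on the tree. Let $\nu_i$ be uniform on its level-$i$ nodes. Then $(\nu_i*\gamma_{t+P_i})(Y_t)\ge m_i(t)$. By Lemma A.1, except with probability $e^{-\rho}$,

$$p_t(Y_t)\ge e^{-\rho}m_i(t)\quad\text{for all }t .$$

For an upper bound, condition only on the index of the chosen leaf. Let $S_i$ be the set of leaves whose last common ancestor with it is at level $i$. Then $|S_i|\le K_D/K_i$, and

$$p_t(Y_t)=\sum_{i=0}^Df_t^i(U_t^i),\qquad f_t^i(u)=\frac1{K_D}\sum_{z\in S_i}\gamma_t(u-(z-X_i)).$$

The offsets $z-X_i$ for $z\in S_i$ use only edges off the chosen branch, so they are independent of $U^i$. Condition on these offsets. Apply Lemma A.1 to the process $U^i$ and the function $K_if^i_t$, which has mass at most one. Except with probability $e^{-\rho}$, we get $f_t^i(U_t^i)\le e^\rho m_i(t)$ for all $t$.

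A union bound shows that, except with probability $e^{-r}$,

$$\sup_t\Big|\ell_t(Y_t)-\max_i\log m_i(t)\Big|\le\rho+\log(D+1). \tag{7}$$

**Step 4: Chi-square fluctuations.** With $Q_{i,t}=|U_t^i|^2-D(t+P_i)$, we have

$$\log m_i(t)=G_{P_i}(t)-\log K_i-\frac{Q_{i,t}}{2(t+P_i)} .$$

The process $\max_i|Q_{i,t}|$ is a submartingale in $t$. The sequence $Q_{i,T}$ is a martingale as $i$ decreases. Applying Doob's inequality twice,

$$\Big\|\sup_{i,t}|Q_{i,t}|\Big\|_r\le4\|Q_{0,T}\|_r\le C\sqrt{rD}.$$

With (6) and (7), this gives $\sup_t|\ell_t(Y_t)-c(t)|\le C\sqrt{kD}$, except with probability $2e^{-r}$ over the tree and the trajectory.

**Step 5: Fixing the tree.** By Markov's inequality, the trees whose conditional failure probability exceeds $e^{-k}$ have probability at most $2e^{-2}<1/2$. Each of the at most $(1+V)^{D/2}$ leaves has law $\mathcal N(0,VI)$. For large $C$, all leaves therefore have norm at most $C\sqrt D$ with probability above $1/2$. Some tree has both required properties, which proves Theorem 2. ∎

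## D Proofs of the coverage bounds

### D.1 Proof of Theorem 3

We take $\beta\le1/2$, so that $k+2\le D$. Let $n$ be an even integer with $4\le n\le\sqrt D$, to be chosen in Step 3.

**Step 1: Separated curves.** Fix a smooth $\psi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and $\psi(1/2)=1$. For each $\omega\in\{0,1\}^n$ with exactly $n/2$ ones, put

$$c_\omega(t)=-\frac D2\log\big(4\pi e\sqrt{Tt}\big)+\frac{\alpha D}{n^2}\sum_{j=0}^{n-1}\omega_j\,\psi\Big(n\frac{t-1}{T-1}-j\Big).$$

The first term satisfies (2) with $v(t)=t$. The second term, divided by $D$, has $C^2$ norm at most $C\alpha$, uniformly in $n$. So for small $\alpha$, the function $v_\omega=-D/(2c_\omega')-t$ is within $C\alpha$ of $t$ in $C^1$.

Fix $\alpha=\alpha(T)\le1$ small enough that every $v_\omega$ is positive and increasing. All $c_\omega$ then satisfy the hypotheses of Theorem 2 with $V=T$, and they agree at $t=1$. There are $M=\binom n{n/2}$ curves, where $2^{n/2}\le M\le2^n$.

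At the centre $t_j$ of bump $j$, half the curves take a low value and half take a high value. The two values differ by $H=\alpha D/n^2$. For $\omega\ne\omega'$, the difference $c_\omega-c_{\omega'}$ takes both values $\pm H$. Hence

$$[c_\omega-c_{\omega'}]\ge H. \tag{8}$$

**Step 2: The dataset and its typical region.** Apply Theorem 2 to each $c_\omega$, with $k+2$ in place of $k$. This gives $M$ datasets of equal size, which we call classes. Choose $L=C\sqrt D$ so that all their points have norm at most $L$ and $\Pr(\sup_{t\le T}|B_t|>L)\le e^{-D}$.

By a volume argument, a ball of radius $10L$ contains $2^D\ge M$ points at mutual distance at least $5L$. Translate each class by a different such point $z_\omega$, and let $\mu$ be uniform on the union. The closed balls $\mathcal B_\omega$ of radius $2L$ around the points $z_\omega$ are disjoint.

Let $p_t^\omega$ be the noised density of class $\omega$. Given that $X$ is in this class, each of the following holds for all $t\in[1,T]$, except with probability $e^{-k-2}$:

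- $Y_t\in\mathcal B_\omega$;
- $|\log p_t^\omega(Y_t)-c_\omega(t)|\le C\sqrt{kD}$;
- $p_t(Y_t)\le e^{k+2}p_t^\omega(Y_t)$, by Lemma A.1.

Also, $p_t\ge p_t^\omega/M$ everywhere, and $\log M\le\sqrt D$. So there is $\eta=C\sqrt{kD}\ge1$, independent of $n$, such that with conditional probability at least $1-e^{-k}$,

$$Y_t\in\mathcal B_\omega\quad\text{and}\quad|\ell_t(Y_t)-c_\omega(t)|\le\eta\qquad\text{for all }t\in[1,T]. \tag{9}$$

The closed set

$$A=\bigcup_\omega\{(t,x):x\in\mathcal B_\omega,\ |\ell_t(x)-c_\omega(t)|\le\eta\}$$

is therefore $k$-typical. Part 3 holds because the curves agree at $t=1$.

**Step 3: A schedule reaches at most one class.** Let $n$ be the largest even integer strictly below $n_*=\sqrt{\alpha D/(2\delta+4\eta)}$. For small $\beta$ we have $n_*>4$. Then $\max(4,n_*/2)\le n\le\sqrt D$ and

$$H>2\delta+4\eta .$$

A continuous path in $A$ stays in a single ball $\mathcal B_\omega$. If it follows $c$ with tolerance $\delta$, then

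$$[c-c_\omega]\le\delta+\eta. \tag{10}$$

By (8), at most one $\omega$ satisfies (10). Thus $R(A,c,\delta)$ lies in one ball, and

$$p_1(R(A,c,\delta))\le\frac1M+e^{-D}\le\frac2M\le2^{-n/4}.$$

This proves part 1.

**Step 4: The quantile schedule reaches no class.** Suppose $\frac12+e^{-k}<q<1-e^{-k}$. Let $z$ be the high value at time $t_j$. Exactly half the classes take this value, so (9) gives

$$\Pr(\ell_{t_j}(Y_{t_j})<z-\eta)\le\tfrac12+e^{-k}<q<1-e^{-k}\le\Pr(\ell_{t_j}(Y_{t_j})\le z+\eta).$$

Thus $\phi_{t_j}(q)$ is within $\eta$ of the high value for every $j$. If $e^{-k}<q<\frac12-e^{-k}$, the same argument puts it within $\eta$ of the low value for every $j$.

Each $c_\omega$ is high at some centre and low at another. In both cases, $[\phi_\cdot(q)-c_\omega]\ge H/2-\eta>\delta+\eta$. No $\omega$ satisfies (10), which proves part 2. ∎

### D.2 Proof of Theorem 4

Split $[1,T]$ into $m$ equal intervals $I_j$, and apply Theorem 1 on each with $\log(m/\varepsilon)$ in place of $k$. This is allowed once $D\ge D_0$. Choose $m=m(T,\varepsilon)$ so large that the error is at most $\varepsilon\sqrt D/8\le\delta/8$.

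With probability at least $1-\varepsilon$, the curve $\Lambda(t)=\ell_t(Y_t)-\ell_1(Y_1)$ is then within $\delta/8$ of a convex $D/2$-Lipschitz function on every $I_j$. On each interval, take a $\delta/8$-net of such functions vanishing at the left end. By Appendix A.1, it has size at most $\exp(C\sqrt{D/\delta})$. Rounding the additive constants gives

$$\sup_{I_j}|\Lambda-\chi_j-a_j|\le3\delta/8,$$

where $\chi_j$ is in the net and $a_j\in(\delta/4)\mathbb Z$.

Fix the functions $\chi_j$. Since $\Lambda(1)=0$, there are at most seven choices for $a_1$. Comparing the two approximations at a shared endpoint leaves at most seven choices for $a_{j+1}$ given $a_j$. So there are at most $\exp(C\sqrt{D/\delta})$ piecewise functions to consider, with $C=C(T,\varepsilon)$. They do not depend on $\mu$.

Keep only those within $3\delta/8$ of some continuous curve. Replace each by a smooth function within $\delta/2$ of it. Then $\Lambda$ is within $\delta$ of a member of the resulting list.

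Finally, $Y$ both stays in $A$ and follows a listed schedule with probability at least $1-e^{-1}-\frac13>\frac14$. For some listed $c$, it therefore stays in $A$ and follows $c$ with probability at least $\frac14\exp(-C\sqrt{D/\delta})$. On that event, $Y_1\in R(A,c,\delta)$. Since $\delta\le D$, enlarging $C$ absorbs the factor $\frac14$. ∎

## E The two-Gaussian example

At time $t$, the geometric means of the covariance eigenvalues of the two components are

$$N_1(t)=t+T,\qquad N_2(t)=\sqrt{t(t+35T)} .$$

With $T=400$, we have $N_1(1)/N_2(1)=401/\sqrt{14001}>3$ and $N_2(T)/N_1(T)=3$.

Component $j$ has peak density $(2\pi N_j)^{-D/2}$. At a sample from that component, its log-density is below the peak value by $\chi^2_D/2$. Each component has weight $\frac12>1-q$. Chebyshev's inequality therefore gives, for both $j$ and all $t$,

$$\phi_t(q)\ge-\frac D2\log(2\pi eN_j(t))-C_q\sqrt D. \tag{11}$$

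All covariance eigenvalues lie in $[1,36T]$. At distance at least $|z|/2$ from its centre, either component has density at most $\exp(-|z|^2/(288T))$.

Suppose a continuous path stays within $D/25$ of $\phi_t(q)$. If $|z|\ge C\sqrt D$ with $C$ large, and $D\ge D_0(q)$, then (11) prevents the path from meeting the hyperplane that bisects $0$ and $z$. It therefore stays on the side of one component $j$. On that side,

$$p_t\le\tfrac12(2\pi N_j)^{-D/2}+\tfrac12e^{-|z|^2/(288T)}\le(2\pi N_j)^{-D/2}.$$

At one end of the window, $N_j$ is at least three times the other component's value. At that time, (11) for the other component gives

$$\phi_t(q)-\ell_t(x_t)\ge\frac D2(\log3-1)-C_q\sqrt D .$$

Since $(\log 3-1)/2>0.049$, the right side exceeds $D/25$ for large $D$. This contradiction proves Proposition 5. ∎
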